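# Sharp limits for the Fischer–Burmeister QP-free iteration without constraint qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the QP-free iteration behind the filter method of Shang, Jin, and Pu is studied at solutions with dependent constraint gradients. Each step solves one Fischer–Burmeister Newton system whose dual diagonal is shifted by $c\|\Phi\|^\nu$, where $\Phi$ is the Karush–Kuhn–Tucker residual. We take unit steps and exact Hessians, and we assume the strong second-order sufficient condition but no constraint qualification. Local convergence holds for all such problems if and only if $\nu<(1+\sqrt5)/2$. Under strict complementarity the threshold moves to $2$, and below it the convergence is superlinear. Without strict complementarity no exponent guarantees a superlinear rate. We give one strongly convex quadratic program, with a Slater point and a unique multiplier, on which for all $c,\nu>0$ some runs starting arbitrarily near the solution converge with ratio exactly $11/14$.

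**MSC:** 90C20; 90C30; 90C33

**Keywords:** Nonlinear constrained optimization; QP-free method; Degenerate constraints; Local convergence; Counterexample

## 1 Introduction

In this paper, we consider smooth optimization problems with inequality constraints, and we ask how much degeneracy a QP-free Newton iteration can tolerate.

The Fischer–Burmeister function [1] turns the Karush–Kuhn–Tucker (KKT) conditions into an equation $\Phi=0$. Newton's method for this equation converges superlinearly under linear independence of the active gradients and the strong second-order sufficient condition, even without strict complementarity [2, 3]. QP-free methods built on this function include [4, 5]. Shang, Jin, and Pu [6] combined a nonmonotone filter with a Newton matrix whose dual diagonal is shifted by $c\min\{1,\|\Phi\|^\nu\}$, where $\nu>1$. The shift makes their matrix nonsingular even for dependent gradients. Nevertheless, their superlinear convergence theorem assumes both linear independence and strict complementarity.

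Related methods suggest that both assumptions might be removable. Stabilized SQP uses a similar shift [7, 8], and it converges superlinearly under second-order sufficiency alone [9]; see [10] for a general framework and [11] for recent results on the primal rate. That method solves a quadratic program at each step. Methods that solve only linear systems have treated degeneracy by identifying the active set [12, 13] or, for polyhedral projection, by adding a correction step [14]. We know of no local convergence theorem for the shifted Fischer–Burmeister iteration that dispenses with both assumptions.

We prove such a theorem and show that it cannot be improved. The results concern unit steps and exact Hessians, under the strong second-order sufficient condition.

1. Local convergence is guaranteed exactly when $\nu<\nu_*:=(1+\sqrt5)/2$ (Theorems 1, 3, and 5). For $\nu_*\le\nu<2$ it fails on a strongly convex quadratic program in three variables.
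2. Under strict complementarity, local superlinear convergence is guaranteed exactly when $\nu<2$ (Theorems 2 and 5). This excludes the value $\nu=2$ used in the experiments of [6].
3. If the multiplier is unique and $\nu<\nu_*$, the rate is R-linear (Theorem 1). No $c,\nu>0$ guarantee a superlinear rate in this case (Theorem 4).

The main results are the first and the third. Near a degenerate solution, the multipliers move like a perturbed product of projections. We bound the length of their path by a perturbed form of a theorem of Güntürk and Thao [15]. The golden ratio appears because a multiplier step of size $\beta$ leaves a primal error of size $\beta^{1+\nu}$, which can cause a further multiplier step of size $\beta^{(1+\nu)(2-\nu)}$.

Section 2 states the iteration and estimates one step. Section 3 proves the convergence theorems, Sect. 4 constructs the examples, and Sect. 5 concludes.

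## 2 Preliminaries and algorithm

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad G(x)=(g_1(x),\dots,g_m(x))^T\le0,\qquad x\in R^n.\tag{1}$$
Write $z=(x,\mu)$ and $L(x,\mu)=f(x)+\mu^TG(x)$. All vector norms are Euclidean.

### 2.1 Preliminaries

Let $\psi(a,b)=\sqrt{a^2+b^2}-a-b$ and $\phi_i(z)=\psi(-g_i(x),\mu_i)$. The KKT pairs are the zeros of $\Phi=(\nabla_xL,\phi_1,\dots,\phi_m)$. To a pair $(a,b)\ne(0,0)$ we attach the weights
$$\xi=1-\frac{a}{\sqrt{a^2+b^2}},\qquad \zeta=1-\frac{b}{\sqrt{a^2+b^2}}.$$
At the origin we put $\xi=1+\sqrt2/2$ and $\zeta=1-\sqrt2/2$, as in [6]. In all cases
$$\xi,\zeta\in[0,2],\qquad(1-\xi)^2+(1-\zeta)^2=1,\qquad\psi(a,b)=-\xi a-\zeta b.\tag{2}$$
In particular, $|1-\xi|\le\sqrt{2\zeta}$ and $\|(\xi,\zeta)\|\ge\sqrt2-1$. The weight $\zeta$ vanishes only on the positive $b$-axis, and $\xi$ only on the positive $a$-axis. Also $\psi(a,b)\ge-b$, and $|\psi(a,b)|\le2|a|$ when $b\ge0$.

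We use Hoffman's bound [16]: for a fixed, finite, consistent system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the violation at that point.

### 2.2 Algorithm

Let $\xi_i,\zeta_i$ be the weights of $(-g_i(x),\mu_i)$. Put $\Xi=\operatorname{diag}(\xi_i)$, $Z=\operatorname{diag}(\zeta_i)$, $J=G'(x)$, and $H=\nabla^2_{xx}L(z)$.

**Algorithm 1**

**Step 0.** Choose $z^0$, $c>0$, and $\nu>0$. Set $k=0$.

**Step 1.** If $\Phi(z^k)=0$, stop. Otherwise put $\sigma=c\min\{1,\|\Phi(z^k)\|^\nu\}$ and solve, at $z=z^k$,
$$\begin{pmatrix}H&J^T\\ \Xi J&-Z-\sigma I\end{pmatrix}\begin{pmatrix}d\\ \lambda\end{pmatrix}=-\Phi(z).\tag{3}$$

**Step 2.** Set $z^{k+1}=z^k+(d,\lambda)$, increase $k$ by one, and go to Step 1.

**Remark 1** System (3) is system (7) of [6] with the exact Hessian. We depart from the printed formulas in two places. The sign of $g_i$ in $\xi_i$ is the one obtained by differentiating $\phi_i$. We also omit the subsequent rescaling of $\lambda$, which as printed reverses its sign. The result is the perturbed Newton iteration that [6] describes and on which its rate argument rests.

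We call Algorithm 1 *locally convergent at* a KKT pair $z^*$ if the following holds. For every neighborhood $U$ of $z^*$, all runs starting sufficiently near $z^*$ are well defined, stay in $U$, and stop at or converge to a KKT pair.

### 2.3 Implementation

Fix a KKT pair $z^*=(x^*,\mu^*)$, and let $\Lambda$ be the set of multipliers at $x^*$. Put
$$A=G'(x^*),\quad W=\nabla_{xx}^2L(z^*),\quad S=\{i:\mu_i^*>0\},\quad N=\{i:g_i(x^*)<0\}.$$
In this subsection we suppose that $0<\nu<2$ and that the following assumptions hold.

- **A1.** The functions $f$ and $g_i$ have Lipschitz continuous second derivatives near $x^*$.
- **A2.** $p^TWp>0$ whenever $p\ne0$ and $A_Sp=0$.

Let $\bar\mu\in\Lambda$ be a reference multiplier that vanishes outside $S$. We take $\bar\mu=\mu^*$ except in Theorem 2. Define
$$y=x-x^*,\quad v=\mu-\bar\mu,\quad\rho=\|y\|+\|v\|,\quad\delta=\|y\|+\|\mu_N\|,$$
$$s=\min\{1,2-\nu\},\qquad\chi=\delta^s.$$
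A superscript $+$ marks the next iterate. The symbols $O$ and $o$ are uniform as $z\to z^*$ and $\bar\mu\to\mu^*$.

We have $\zeta_i=O(\delta^2)$ for $i\in S$ and $\xi_i=O(\delta^2)$ for $i\in N$. Hence, for all $i$,
$$\xi_ig_i(x^*)=O(\delta^2),\qquad\zeta_i\bar\mu_i=O(\delta^2).\tag{4}$$

The first lemma is an analogue of the weight-independent bounds for scaled projections [17].

**Lemma 1** *There is $C$ such that, for $z$ near $z^*$ and all $(p,q)\in R^n\times R^m$,*
$$\|p\|+\|q_N\|\le C\big(\|Wp+A^Tq\|+\|\Xi Ap-Zq\|+\delta^2\|(p,q)\|\big).$$

*Proof* Denote the bracket by $r$. Then $A_Sp=O(r)$ and $q_N=O(r)$. For $i\notin S\cup N$, the point $(A_ip,q_i)$ is within $O(r)$ of the line $\xi_ia=\zeta_ib$, which lies in the union of the closed first and third quadrants. So, for suitable signs $\epsilon_i$, the pair $(p,q)$ violates the system
$$Wp+A^Tq=0,\quad A_Sp=0,\quad q_N=0,\quad\epsilon_iA_ip\ge0,\quad\epsilon_iq_i\ge0\quad(i\notin S\cup N)$$
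by $O(r)$. Every exact solution has $p^TWp=-q^TAp\le0$, and hence $p=0$ by A2. Hoffman's bound for the finitely many sign patterns gives $\|p\|=O(r)$. □

The error bound in part (a) below is known [10, 18]. We include its short proof.

**Lemma 2** *Let $z$ be near $z^*$.*

(a) *$\delta+\operatorname{dist}(\mu,\Lambda)=O(\|\Phi\|)$.*

(b) *If $\Phi\ne0$, then system (3) is nonsingular and*
$$\delta^++\|A^Tv^+\|=O(\omega),\qquad\text{where }\omega=\sigma\|\lambda\|+\delta(\rho+\|\lambda\|).\tag{5}$$

*Proof* (a) We have $\nabla_xL=Wy+A^Tv+o(\delta)$. By (2) and (4), $\phi_i=\xi_iA_iy-\zeta_iv_i+O(\delta^2)$. Lemma 1 gives $\delta=O(\|\Phi\|)$. Then $A^Tv$, $\mu_N$, and the negative part of $\mu$ are all $O(\|\Phi\|)$, and Hoffman's bound for $\Lambda$ applies.

(b) Eliminating $\lambda$ from (3) gives the matrix $H+J^T\Xi(Z+\sigma I)^{-1}J$. The weights $\xi_i/(\zeta_i+\sigma)$ are nonnegative, and they tend to infinity for $i\in S$. By A2, $W+tA_S^TA_S$ is positive definite for some $t$. So the reduced matrix is positive definite near $z^*$.

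By (2), row $i$ of the second block of (3) reads
$$\xi_i\big(g_i(x)+J_id\big)-\zeta_i\mu_i^+=\sigma\lambda_i.\tag{6}$$
Taylor's formula and (4) therefore turn (3) into
$$Hy^++J^Tv^+=Hy-\nabla_xL(x,\bar\mu)=O(\delta\rho),\qquad\Xi Jy^+-Zv^+=\sigma\lambda+O(\delta^2).\tag{7}$$
Here $H-W=o(1)$, $J-A=O(\delta)$, and $\|v^+\|\le\rho+\|\lambda\|$. Thus both $Wy^++A^Tv^+$ and $\Xi Ay^+-Zv^+$ are $o(\|y^+\|)+O(\omega)$. Lemma 1 gives $\delta^+=O(\omega)$, and (5) follows. □

By part (a), $\delta+\delta^2/\sigma=O(\chi)$. Let $P$ be the orthogonal projector onto $E=\ker A^T$. The next lemma says that the multiplier step is, up to a small error, a sum of pushes toward the coordinate hyperplanes of $E$.

**Lemma 3** *If $z$ is near $z^*$ and $\Phi\neq0$, there are $\hat v\in E$ and $\gamma\in R^m$ such that $\gamma_i\hat v_i\ge0$ for all $i$ and*
$$\|\hat v-v^+\|+\|P(\lambda+\gamma)\|=o(\|\lambda\|)+O(\chi).\tag{8}$$
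*Moreover,*
$$\|\lambda\|=O(\|v\|+\chi).\tag{9}$$

*Proof* Put $\varepsilon=\sqrt{\sigma+\rho}$. Then $\varepsilon=o(1)$ and $\omega\le\varepsilon^2(\|\lambda\|+\delta)$.

If $\zeta_i\ge\varepsilon$, then $v_i^+=O(\omega/\varepsilon)$ by (5) and (7). For these indices put $\gamma_i=J_iy^+/\sigma-\lambda_i$.

If $\zeta_i<\varepsilon$, then $\xi_i=1+O(\sqrt\varepsilon)$. For these indices put $\gamma_i=\zeta_iv_i^+/(\sigma\xi_i)$. By (7),
$$\lambda+\gamma=Jy^+/\sigma+O(\sqrt\varepsilon\|\lambda\|+\delta^2/\sigma).$$
Since $PA=0$,
$$PJy^+/\sigma=P(J-A)y^+/\sigma=O(\delta\omega/\sigma)=O\big(\delta\|\lambda\|+\chi(\rho+\|\lambda\|)\big).$$
This bounds the second term in (8).

Let $\hat v$ be the point nearest to $v^+$ in the cone
$$\{w\in E:\ w_i=0\text{ if }\zeta_i\ge\varepsilon,\quad\operatorname{sign}(v_i^+)\,w_i\ge0\text{ otherwise}\}.$$
Then $\gamma_i\hat v_i\ge0$ for all $i$. Only finitely many cones occur, so Hoffman's bound and (5) give $\|\hat v-v^+\|=O(\omega/\varepsilon)$. This proves (8).

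Finally, let $e$ be the left side of (8). We have
$$\hat v=Pv-P\gamma+r,\qquad r=P(\hat v-v^+)+P(\lambda+\gamma),\qquad\|r\|\le e.\tag{10}$$
Taking the inner product with $\hat v$ gives $\|\hat v\|\le\|v\|+e$. Hence $\|\lambda\|\le2\|v\|+2e$, which implies (9). □

## 3 Convergence

Güntürk and Thao [15] proved that products of relaxed projections onto finitely many subspaces of a Euclidean space, taken in any order, have finite length. We need a version with simultaneous pushes and additive errors.

**Lemma 4** *Let $n_1,\dots,n_m$ be vectors in a Euclidean space. There is $C$ such that every finite sequence with*
$$w^{k+1}=w^k-\sum_i\gamma_i^kn_i+r^k,\qquad\gamma_i^k\langle n_i,w^{k+1}\rangle\ge0\ \text{ for all }i,k,$$
*satisfies $\sum_k\|w^{k+1}-w^k\|\le C\big(\|w^0\|+\sum_k\|r^k\|\big)$.*

*Proof* We use induction on $m$, the case $m=0$ being trivial. The component orthogonal to all the $n_i$ changes only through $r^k$, so we may assume that the $n_i$ span the space. Let $C'\ge1$ be a valid constant for every proper subfamily.

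Put $\Delta_k=\|w^k+r^k\|-\|w^{k+1}\|$. The sign condition gives $\langle w^k+r^k-w^{k+1},w^{k+1}\rangle\ge0$. Therefore $\Delta_k\ge0$ and
$$\sum_i|\gamma_i^k|\,|\langle n_i,w^{k+1}\rangle|\le\|w^{k+1}\|\Delta_k,\qquad\|w^k+r^k-w^{k+1}\|^2\le2\|w^k+r^k\|\Delta_k.\tag{11}$$
Let $D=\|w^0\|+\sum_k\|r^k\|$ and $h_k=\Delta_k+\|r^k\|$. Then $\|w^k\|\le D$ and $\sum_kh_k\le2D$.

For a unit vector $p$, the set $I_p=\{i:\langle n_i,p\rangle=0\}$ is a proper subfamily. Choose $\tau_p\in(0,1/2]$ such that $|\langle n_i,w\rangle|\ge\tau_p\|w\|$ whenever $i\notin I_p$ and $\|w-p\|\le\tau_p$. Cover the unit sphere by finitely many balls with centers $p$ and radii $\tau_p/(4C')$. The constants below depend only on the vectors and on this cover.

We divide the sequence into consecutive blocks. Suppose that a block starts at $w^j$, and let $t=\|w^j\|$. If $t=0$, the block is a single step, whose length is at most $\|r^j\|$. Otherwise choose a center $p$ with $\|w^j-tp\|\le t\tau_p/(4C')$. The block ends at the first iterate outside the ball $\|w-tp\|\le t\tau_p$.

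For the steps that land inside this ball, (11) gives $\sum_{i\notin I_p}|\gamma_i^k|\le\Delta_k/\tau_p$. Thus $w^k-tp$ satisfies the hypothesis for the subfamily $I_p$, with errors $O(h_k)$. By induction, these steps have total length at most $t\tau_p/4+O(\sum h_k)$, where the sum runs over the block. By (11), the step that leaves the ball has length at most
$$h_k+\sqrt{2(2t+h_k)h_k}\le t\tau_p/4+O(h_k).$$
So the length $\ell$ of the block satisfies $\ell\le t\tau_p/2+O(\sum h_k)$.

A block that leaves its ball has $\ell\ge3t\tau_p/4$, and hence $\ell=O(\sum h_k)$. Only the last block can fail to leave its ball, and its length is $O(D)$. Summing over the blocks proves the lemma. □

**Theorem 1** *Assume A1 and A2, and let $0<\nu<\nu_*$. Then Algorithm 1 is locally convergent at $z^*$. For $z^0$ near $z^*$, the primal limit is $x^*$ and*
$$\sum_k\|z^{k+1}-z^k\|=O(\|z^0-z^*\|^s).$$
*If $\Lambda=\{\mu^*\}$, the convergence is R-linear.*

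*Proof* The matrix in (3) is bounded, so $\|\Phi\|=O(\|d\|+\|\lambda\|)$. With (5) and (9), this gives
$$\|\Phi\|=O(\delta+\|\lambda\|).\tag{12}$$
Hence $\sigma\|\lambda\|=O((\delta+\|\lambda\|)^{1+\nu})$, and (5) becomes $\delta^+=O(\|\lambda\|^{1+\nu})+o(\delta)$. The condition $0<\nu<\nu_*$ is equivalent to $s(1+\nu)>1$. Since $\lambda=o(1)$ by (9), raising to the power $s$ yields
$$\chi^+=o(\|\lambda\|+\chi).\tag{13}$$

Suppose that $z^0,\dots,z^{K-1}$ lie in a small neighborhood $U$ of $z^*$ and are not KKT pairs. Let $\hat v^{k+1}$ and $\gamma^k$ be given by Lemma 3 at $z^k$, and let $\epsilon_k$ be the left side of (8). Put $\hat v^0=Pv^0$ and $\epsilon_{-1}=\|v^0\|$. By (10),
$$\hat v^{k+1}=\hat v^k-P\gamma^k+r^k,\qquad\|r^k\|\le\epsilon_k+\epsilon_{k-1}.$$
Also $\|\lambda^k\|\le\|\hat v^{k+1}-\hat v^k\|+\epsilon_k+\epsilon_{k-1}$. Apply Lemma 4 in $E$, with $n_i$ the columns of $P$. It gives
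$$\sum_{k<K}\|\lambda^k\|=O\Big(\|v^0\|+\sum_{k<K}\epsilon_k\Big).$$
For small $U$, the terms $o(\|\lambda^k\|)$ in (8) are absorbed into the left side. Thus
$$\sum_{k<K}\|\lambda^k\|=O\Big(\|v^0\|+\sum_{k<K}\chi_k\Big).$$
Summing (13) and shrinking $U$ once more, we obtain
$$\sum_{k<K}\|\lambda^k\|+\sum_{k\le K}\chi_k\le C(\|v^0\|+\chi_0),\tag{14}$$
with $C$ independent of $K$.

Consequently $\|z^K-z^*\|=O(\|z^0-z^*\|^s)$. By induction, the run stays in $U$ if $z^0$ is close enough to $z^*$. Since $\|d^k\|\le\chi_k+\chi_{k+1}$, (14) gives the length bound. Unless the run stops, it converges with $x^k\to x^*$, and $\Phi(z^k)\to0$ by (12). If it stops, then $x^k=x^*$ by Lemma 2(a).

Now let $\Lambda=\{\mu^*\}$ and $T_k=\sum_{j\ge k}(\|\lambda^j\|+\chi_j)$. Lemma 2(a) and (12) give $\|v^k\|=O(\|\lambda^k\|+\chi_k)$. Applying (14) to the run that starts at $z^k$ gives $T_k\le C'(T_k-T_{k+1})$. So $T_k$ decreases geometrically, and $\|z^k-z^*\|\le T_k$. □

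For the superlinear rate we add strict complementarity.

- **A3.** $S\cup N=\{1,\dots,m\}$.

The proof below uses the nearest multiplier as the reference, as in [7, 8, 10].

**Theorem 2** *Assume A1–A3, and let $0<\nu<2$. Then Algorithm 1 is locally convergent at $z^*$. For $z^0$ near $z^*$,*
$$\|\Phi(z^{k+1})\|=O(\|\Phi(z^k)\|^q),\qquad q=\min\{1+\nu,3-\nu\}>1,$$
*and $z^k$ converges with R-order at least $q$.*

*Proof* By A3, every multiplier vanishes outside $S$. So we may take for $\bar\mu$ the projection of $\mu$ onto $\Lambda$. Put $e=\|\Phi(z)\|$. Lemma 2(a) and (9) give $\rho=O(e)$ and $\lambda=O(e^s)$. Hence $\omega=O(e^{\nu+s}+e^{1+s})=O(e^q)$, and $\|z^+-z\|=O(e^s)$.

In particular $\mu_S^+>0$. By (5) and Hoffman's bound, $z^+$ is within $O(\omega)$ of $\{x^*\}\times\Lambda$. Therefore $\|\Phi(z^+)\|=O(e^q)$. As long as the run stays near $z^*$, the steps from $z^k$ onward have total length $O(\|\Phi(z^k)\|^s)$. The assertions follow by induction. □

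## 4 Examples

### 4.1 A family of quadratic programs

Let $M\ge0$, let $\mathbf 1$ be the all-ones vector, and let $e_l$ denote the unit vectors. For a matrix $B$ with columns $B_l$, consider
$$\min\ \tfrac12\|x\|^2+M\mathbf 1^Tx\quad\text{s.t.}\quad x\ge0,\quad B^Tx\ge0.\tag{15}$$
Write $\mu=(\pi,b)$, $a=B^Tx$, and $\Gamma=B^TB$. The point $z^*=(0,M\mathbf1,0)$ is a KKT pair satisfying A1 and A2. Since $H=I$, system (3) is nonsingular whenever $\Phi\ne0$.

We consider only points with $\pi=x+M\mathbf1-Bb$, that is, with $\nabla_xL=0$. Every step preserves this relation. Let $\tilde\xi_r,\tilde\zeta_r$ be the weights of $(x_r,\pi_r)$, and let $\xi_l,\zeta_l$ be those of $(a_l,b_l)$. By (6),
$$\tilde\xi_rx_r^++\tilde\zeta_r\pi_r^++\sigma(\pi_r^+-\pi_r)=0,\tag{16}$$
$$\xi_la_l^++(\zeta_l+\sigma)b_l^+=\sigma b_l.\tag{17}$$
Call a point *regular* if $\Phi\ne0$ and none of these pairs is $(0,0)$. The step is continuous at regular points.

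A weight $\zeta_l\gg\sigma$ holds $b_l^+$ near zero. The next lemma describes a step in which all but one of the $b_l$ are held in this way.

**Lemma 5** *Fix $B$ and an index $i$. Consider a sequence of points, values of $M$, and scales $t>0$ along which*
$$\sigma\to0,\quad\frac xt\to0,\quad\frac bt\to\bar b,\quad\frac{\tilde\zeta}{\sigma}\to0,\quad\frac{M\tilde\zeta}{\sigma t}\to h,\quad\frac{\zeta_i}\sigma\to u<\infty,\quad\frac{\zeta_l}\sigma\to\infty\ \ (l\ne i).$$
*Then*
$$\frac{b^+}t\to\vartheta e_i,\qquad\frac{x^+}{\sigma t}\to B(\vartheta e_i-\bar b)-h,\qquad\text{where }\vartheta=\frac{(\bar b+\Gamma\bar b+B^Th)_i}{1+\Gamma_{ii}+u}.$$

*Proof* Put $X=x^+/(\sigma t)$ and $Y=b^+/t$, and eliminate $\pi$ and $\pi^+$. Divide (16) and row $i$ of (17) by $\sigma t$. Divide each other row of (17) by $\zeta_lt$. By (2), $\tilde\xi_r\to1$ and $\xi_i\to1$. The coefficients therefore converge to those of
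$$X+h-B(Y-\bar b)=0,\qquad B_i^TX+(1+u)Y_i=\bar b_i,\qquad Y_l=0\ \ (l\ne i).$$
This system is nonsingular and has the stated solution. □

We use the ratio $\zeta_i/\sigma$ as a control. A *crossing for $i$* is a continuous path, defined on a compact interval, along which $\zeta_i/\sigma$ stays in $[0,4]$ and takes the values $0$ and $4$ at the two ends. The following lemma passes the control to the next step.

**Lemma 6** *Consider a path of regular points on which $b_l>0$ and $\Phi(z^+)\ne0$. Suppose that $a_l^+$ changes sign along it and that $\zeta_l^+/\sigma^+>4$ at some point. Then $(a_l^+,b_l^+)$ never vanishes, and the image of some subpath is a crossing for $l$.*

*Proof* The right side of (17) is positive. So $(a_l^+,b_l^+)\ne(0,0)$, and $\zeta_l^+/\sigma^+$ is continuous along the path. Where $a_l^+=0$, we have $b_l^+>0$ and hence $\zeta_l^+=0$. Follow the path from such a point toward a point where the ratio exceeds $4$, and stop when it first equals $4$. □

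### 4.2 The golden ratio is sharp

**Theorem 3** *Let $c>0$ and $\nu_*\le\nu<2$, and put $\kappa=(1+\nu)(2-\nu)\in(0,1]$. Consider (15) with*
$$B_1=(2,-1,-4)^T,\qquad B_2=(-1,2,-4)^T,\qquad B_3=(0,0,3)^T.$$
*For every sufficiently small $M>0$, each neighborhood of $z^*$ contains a starting point whose run has an iterate with $\|\Phi(z^k)\|>M^{3/\kappa}$. Hence Algorithm 1 is not locally convergent at $z^*$, although the problem is strongly convex and has the Slater point $(5,5,1)$.*

*Proof* Here
$$\Gamma=\begin{pmatrix}21&12&-12\\12&21&-12\\-12&-12&9\end{pmatrix},$$
and the problem is symmetric under exchange of the indices $1$ and $2$. For $\{j,i\}=\{1,2\}$, let $\mathcal A_j$ be the set of regular points with
$$\beta:=-b_j\in(0,M^{3/\kappa}],\qquad\|x\|\le\beta^{1+\nu},\qquad|b_i|,|b_3|\le M\beta,\qquad0<b_i\le-a_i.\tag{18}$$

Asymptotic statements in this proof are uniform as $M\to0$, with $c$ and $\nu$ fixed. Uniformity in Lemma 5 follows by passing to subsequences. We write $p\asymp q$ if $p/q$ stays between two positive constants.

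The set $\mathcal A_1$ contains crossings for $3$ arbitrarily near $z^*$. Indeed, take a small $\beta$, put $\epsilon=\beta^{1+\nu}/2$, and let $b=(-\beta,\epsilon,\epsilon)$ and $x=\epsilon(0,-1,r)$ for $0\le r\le1$. Then (18) holds, $\zeta_3=0$ at $r=0$, and $\zeta_3/\sigma>4$ at $r=1$.

We now follow any crossing for $3$ in $\mathcal A_1$ through two steps $z\to z'\to z''$.

*First step.* On $\mathcal A_1$ we have $\|\Phi\|=(2+o(1))\beta$, $\pi_r=(1+o(1))M$, and $\tilde\zeta=O(\beta^{2+2\nu}/M^2)$. Also $(\xi_1,\zeta_1)\to(1,2)$, $\xi_2\ge1$, and $\zeta_2\ge1-1/\sqrt2$. Lemma 5 applies with $i=3$, $t=\beta$, $\bar b=-e_1$, and $h=0$. Put
$$\eta=\sigma\beta\asymp\beta^{1+\nu},\qquad u=\zeta_3/\sigma,\qquad\theta=\frac{12}{10+u}\in[6/7,\,6/5].$$
The lemma and (17) give
$$x'=\eta(B_1+\theta B_3)+o(\eta),\qquad a'=\eta(21-12\theta,\ 12-12\theta,\ 9\theta-12)+o(\eta),$$
$$b_1'=-(11-6\theta)\eta+o(\eta),\qquad b_2'=-(\xi_2/\zeta_2)a_2'+o(\eta),\qquad b_3'=(\theta+o(1))\beta.$$
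It follows that $\|\Phi(z')\|\asymp\eta$ and $\sigma'\asymp\eta^\nu$.

The number $a_2'$ has opposite signs at $u=0$ and $u=4$. Where $\theta$ is bounded away from $1$, the weight $\zeta_2'$ is bounded away from $0$, so $\zeta_2'/\sigma'\to\infty$. By Lemma 6, the image of a subpath is a crossing for $2$. Its points are regular, and on it $\theta=1+o(1)$. We restrict attention to this subpath.

*Second step.* Now $x'=\eta(2,-1,-1)+o(\eta)$, so
$$\tilde\zeta'=\frac{\eta^2}{2M^2}\big((4,1,1)+o(1)\big).$$
Choose the scale $t=\eta^2/(2M\sigma')\asymp\beta^\kappa/M$. Since $\kappa\le1$ and $\beta\le M^{3/\kappa}$, we have $\beta/t=O(M)$ and $t=O(M^2)$. Thus $x'/t$, $b'/t$, and $\tilde\zeta'/\sigma'$ all tend to zero. Moreover, $\zeta_1'\ge1$ and
$$\zeta_3'/\sigma'\asymp(\eta/\beta)^2\eta^{-\nu}\asymp\beta^{-\nu(\nu-1)}\ge1/\beta.\tag{19}$$
Lemma 5 applies with $i=2$, $\bar b=0$, and $h=(4,1,1)$, for which $B^Th=(3,-6,3)$. With $u'=\zeta_2'/\sigma'$, it gives $x''=O(\sigma't)$ and
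$$\frac{b_2''}t=-\frac6{22+u'}+o(1),\qquad\frac{a_1''}{\sigma't}=-\frac{72}{22+u'}-3+o(1),\qquad\frac{a_3''}{\sigma't}=\frac{72}{22+u'}-3+o(1).$$
Hence $\beta'':=-b_2''\asymp t$, and $\beta''\ge2\beta$ for small $M$.

We check (18) at $z''$ with $j=2$.

- Since $\sigma'=o(\beta^\nu)$, we have $\|x''\|\le(\beta'')^{1+\nu}$.
- By (17) and (19), $b_1''=O(\sigma't)$ and $b_3''=O(\beta t)$. Both are $o(M\beta'')$.
- We have $(a_1',b_1')=\eta(9,-5)+o(\eta)$. So $\xi_1'$ is bounded away from zero and $\xi_1'\le1\le\zeta_1'$. As $b_1'<0$ and $b_1'=o(t)$, (17) gives $0<b_1''\le-a_1''$.

Finally, $a_3''$ is positive at $u'=0$ and negative at $u'=4$. At $u'=0$, (17) gives $b_3''<0$, because $\xi_3'\to1$ and $b_3'=o(t)$. There $\zeta_3''\ge1$, whereas $\sigma''\to0$. By Lemma 6, the image of a further subpath is a crossing for $3$, and its points are regular.

Fix $M$ so small that all these conclusions hold. The new crossing lies in $\mathcal A_2$ unless it contains a point with $\beta''>M^{3/\kappa}$. If it lies in $\mathcal A_2$, we repeat the argument with the indices exchanged. The minimum of $\beta$ along the crossing at least doubles each time, so a point with $\beta''>M^{3/\kappa}$ is eventually reached. It is an iterate of a point of the initial crossing, and there $\|\Phi\|\ge\beta''$. □

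### 4.3 No exponent guarantees a superlinear rate

**Theorem 4** *Consider (15) with $M=0$ and with $B$ the $6\times6$ circulant matrix whose first column is $(4,4,4,1,1,1)^T$. This problem has a Slater point, and $z^*=0$ is its only KKT pair. For all $c,\nu>0$, each neighborhood of $z^*$ contains a starting point whose run is infinite, converges to $z^*$, and satisfies*
$$\lim_{k\to\infty}\frac{\|z^{k+1}\|}{\|z^k\|}=\lim_{k\to\infty}\frac{\|\Phi(z^{k+1})\|}{\|\Phi(z^k)\|}=\frac{11}{14},\qquad\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=\Big(\frac{11}{14}\Big)^{1+\nu}.$$

*Proof* The point $\mathbf1$ is strictly feasible. Since $B$ has positive entries, the relations $\pi+Bb=0$ and $\pi,b\ge0$ force $\pi=b=0$.

Indices are read modulo $6$. The matrix $\Gamma$ is circulant with first row $(51,42,33,24,33,42)$. Let $\mathcal R_j$ be the set of regular points with
$$\beta:=-b_j\in(0,\bar\beta],\qquad\|x\|\le\beta^{1+3\nu/4},\qquad|b_l|\le\beta^{1+3\nu/4}\ \ (l\ne j),\tag{20}$$
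$$b_{j+2}>0,\qquad\min\{\xi_{j+r},\zeta_{j+r}\}\ge\varepsilon_r\ \ (r=2,3,4,5).\tag{21}$$
The positive constants $\varepsilon_r$, and then $\bar\beta$, are chosen below. Asymptotic statements are uniform as $\beta\to0$ for fixed $\varepsilon_r$.

*One step.* Let $z\in\mathcal R_j$ with $u=\zeta_{j+1}/\sigma\le4$. Then $\pi=\beta(B_j+o(1))>0$ and $\|\Phi\|=(2+o(1))\beta$. Also $\tilde\zeta=O(\beta^{3\nu/2})=o(\sigma)$ and $(\xi_j,\zeta_j)\to(1,2)$. Lemma 5 applies with $i=j+1$, $t=\beta$, $\bar b=-e_j$, and $h=0$. It gives
$$\frac{b^+}\beta=-\theta e_{j+1}+o(1),\qquad\frac{x^+}{\sigma\beta}=B(e_j-\theta e_{j+1})+o(1),\qquad\theta=\frac{42}{52+u}\in\Big[\frac34,\frac{21}{26}\Big].\tag{22}$$
Thus $a_{j+r}^+/(\sigma\beta)=\alpha_r+o(1)$, where
$$\alpha_0=51-42\theta,\quad\alpha_2=33-42\theta,\quad\alpha_3=24-33\theta,\quad\alpha_4=33-24\theta,\quad\alpha_5=42-33\theta.$$
On the interval in (22), $\alpha_0,\alpha_4,\alpha_5$ are positive and $\alpha_3$ is negative. The function $\alpha_2$ changes sign at the interior point $\theta=11/14$. By (17),
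$$\frac{(a_j^+,b_j^+)}{\sigma\beta}=\Big(\alpha_0,-\frac{1+\alpha_0}2\Big)+o(1),\qquad\frac{(a_{j+r}^+,b_{j+r}^+)}{\sigma\beta}=\alpha_r\Big(1,-\frac{\xi_{j+r}}{\zeta_{j+r}}\Big)+o(1)\quad(2\le r\le5).\tag{23}$$

*Choice of constants.* The leading term for the index $j$ lies in a compact set that misses both axes. Choose $\varepsilon_5$ less than half the minimum of the two weights on this set.

For $r=5,4,3$ in turn, the leading term for $j+r$ lies in a compact set that misses both axes and depends only on $\varepsilon_r$. Choose $\varepsilon_{r-1}$ less than half the corresponding minimum. At each choice we also take the constant smaller than the weights of all pairs $(\alpha_p,1)$ with $p\in\{0,3,4,5\}$ and $\theta$ as in (22).

For small $\bar\beta$, (23) now shows that $z^+$ satisfies (21) with $j+1$ in place of $j$. Here $b_{j+3}^+>0$ because $\alpha_3<0$. It also satisfies (20), since $\beta^+:=-b_{j+1}^+\in[0.7\beta,0.9\beta]$, while $x^+$ and the other $b_l^+$ are $O(\beta^{1+\nu})$. The point $z^+$ is regular; for the pair with index $j+2$ this follows from (17). Hence $z^+\in\mathcal R_{j+1}$.

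*Passing the control.* Where $\theta$ is bounded away from $11/14$, (23) shows that $\zeta_{j+2}^+$ is bounded away from zero, so that
$$\zeta_{j+2}^+/\sigma^+\to\infty.\tag{24}$$
By Lemma 6, for small $\bar\beta$, every crossing for $j+1$ in $\mathcal R_j$ has a subpath whose image is a crossing for $j+2$ in $\mathcal R_{j+1}$.

*The run.* Take any sufficiently small $\beta$ and put $\epsilon=\beta^{1+\nu}$. Let $b_0=-\beta$ and $b_l=\epsilon$ for $l\ne0$. Let $x=\epsilon B(e_5-\theta e_0)$, with $\theta$ running through the interval in (22). This path lies in $\mathcal R_0$, and $(a_1,b_1)=\epsilon(\alpha_2,1)$ on it. So it contains a crossing for $1$.

Passing the control repeatedly produces nested nonempty compact parameter intervals. A point of their intersection gives a run with $z^k\in\mathcal R_k$ and $\zeta_{k+1}(z^k)/\sigma(z^k)\le4$ for all $k$. Along this run $\beta_k\to0$, and (24) forces $\theta_k\to11/14$. By (22), $\beta_{k+1}/\beta_k\to11/14$.

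Finally, $\|z^k\|\sim\sqrt{52}\,\beta_k$ and $\|\Phi(z^k)\|\sim2\beta_k$. By (22), $\|x^{k+1}\|/\beta_k^{1+\nu}$ tends to a positive constant. The three limits follow. □

**Remark 2** On this problem the BFGS update from $H^0=I$ keeps $H^k=I$. Since $11/14<0.8$, the late unit steps pass tests (8) and (9) of [6] with the value $\theta_1=0.8$ used there. The slow rate is caused by the shift: with $\sigma=0$, equations (16) and (17) are homogeneous, and they give $z^+=0$ whenever they are nonsingular.

**Remark 3** The ratio can be brought arbitrarily near $1$ in the same dimension. Replace the entries $4$ and $1$ by $p+q$ and $p$. The entries of $\Gamma$ become $\gamma_r=6p^2+6pq+(3-r)q^2$ for $0\le r\le3$. The proof needs only
$$\gamma_3/\gamma_2<\gamma_2/\gamma_1<\gamma_1/(1+\gamma_0).$$
The control bound $4$ is then replaced by any $\bar u$ that puts $\gamma_1/(1+\gamma_0+\bar u)$ strictly between the first two ratios. The inequalities hold when $q^4>\gamma_2$. For $q=p^{2/3}$ and $p\to\infty$ this condition is met, and the convergence ratio $\gamma_2/\gamma_1$ tends to $1$.

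### 4.4 The threshold under strict complementarity

The last example adapts the standard example of attraction to a critical multiplier [19].

**Theorem 5** *Consider $\min\{-x^2/2:\ x^2/2\le0\}$, for which $z^*=(0,2)$ satisfies A1–A3. Let $c>0$, and start sufficiently near $z^*$ with $x^0\ne0$.*

(a) *If $\nu\ge2$, then $z^k\to(0,1)$ with ratio $1/2$. In particular, Algorithm 1 is not locally convergent at $z^*$.*

(b) *If $1\le\nu<2$, then $\|\Phi(z^{k+1})\|\asymp\|\Phi(z^k)\|^{3-\nu}$. So the order in Theorem 2 is exact in this range.*

*Proof* Here $H=\mu-1$. Put $\theta=x^+/x$. The first row of (3) gives $\lambda=-H\theta$, so $H^+=(1-\theta)H$. Uniformly for $1<\mu\le3$, we have $\xi=1+O(x^2)$, $\zeta=O(x^4)$, and $\|\Phi\|^2=H^2x^2+O(x^4)$. By (6),
$$\theta=\frac{\xi x^2/2+\zeta\mu}{\xi x^2+(\zeta+\sigma)H}=\frac{1+O(x^2)}{2+2H\sigma/x^2}.$$

If $\nu\ge2$, then $\sigma/x^2$ is bounded. For small $|x|$, the ratio $\theta$ therefore stays in a compact subinterval of $(0,1)$. Hence $x^k\to0$ and $H^k\downarrow0$, and then $\theta_k\to1/2$. This proves (a).

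If $1\le\nu<2$, Theorem 2 keeps $H^k$ near $1$. Then $\|\Phi\|\asymp|x|$ and $\theta\asymp|x|^{2-\nu}$, which proves (b). □

## 5 Conclusions

We have determined how far the local theory of the shifted Fischer–Burmeister iteration extends, for unit steps and exact Hessians under the strong second-order sufficient condition. Linear independence can be removed from the superlinear convergence theorem exactly when $\nu<2$. If strict complementarity is removed as well, local convergence survives exactly when $\nu<(1+\sqrt5)/2$, and a superlinear rate cannot be guaranteed for any exponent.

The starting points in Theorems 3 and 4 are specially chosen. Theorem 3 does not exclude convergence after the run has left the neighborhood, and a line search may reject its expanding steps. Whether almost every nearby starting point gives superlinear convergence for $\nu<\nu_*$ remains open.
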